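# Heteroskedastic Regression from Sources That Drop Out or Change Their Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression from $n$ sources with unknown Gaussian noise levels, each asked for $t$ observations. An unknown set of $m$ sources is reliable: they always answer, with variance at most 1. The others may react to what has been reported so far. For fixed dimension and fixed $t$, a bounded parameter vector, and bounded, well-spread measurements, we determine exactly when sub-constant error is possible. If sources keep their variance but may drop out, the threshold is $m\asymp n^{1/(4\cdot3^{t-1})}$. If they may also change their variance freely, it is $m\asymp n^{1/2^{t+1}}$. Above these thresholds we find the minimax error up to factors depending only on $t$ and the conditioning of the measurements, and we attain it in polynomial time.

With two observations per source, this lowers the requirement $m\ge n^{5/6}$ of Chaudhary and Bhaskara to $m\gg n^{1/12}$, in a more general noise model. The exponent $1/12$ is optimal under dropout. Without dropout, it remains optimal among estimators that screen sources by their first residual, with a polylogarithmic window.

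## 1 INTRODUCTION

Data pooled from many sensors or raters are of uneven quality, and the analyst rarely knows which sources to trust. The *subset-of-signals* model [Liang and Yuan, 2020] captures this by assuming only that some $m$ of the $n$ sources have variance at most 1. Chaudhary and Bhaskara [2026] studied regression in this model with $t$ observations per source. They obtain sub-constant error in dimension $d$ when $m$ exceeds $n^{1-1/(4d)}$ for $t=1$, or $n^{5/6}$ for $t=2$. They ask how the true threshold depends on $t$.

Their algorithm for $t=2$ screens the sources with the first observation and estimates from the second. This design has a useful property: it does not need the poor sources to come back. Raters quit and sensors degrade, often in a way that depends on their earlier reports. We determine how much repeated observations are worth when this can happen, and in doing so we find the limit of screening.

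### 1.1 OUR RESULTS

**Problem Setup.** In round $j\in[t]$, source $i$ reports $x_{ij}\sim\mathcal D_i$ and
$$y_{ij}=\langle x_{ij},\beta\rangle+\sigma_{ij}g_{ij},\qquad g_{ij}\sim\mathcal N(0,1).$$
The noise level $\sigma_{ij}$ is unknown and may depend on everything that happened earlier. The value $\sigma_{ij}=\infty$ means that the source has left for good. A fixed unknown set $G$ of $m$ *reliable* sources has $\sigma_{ij}\le1$ in every round. We consider two models, indexed by a number $\theta$:

- **Fading sources ($\theta=3$).** For each $i$, we have $\sigma_{i1}\le\dots\le\sigma_{it}$. A special case is *dropout*, where a source has one fixed noise level until it leaves. The model of Chaudhary and Bhaskara is the case in which nobody leaves.
- **Volatile sources ($\theta=2$).** There is no further restriction.

We keep their assumptions on the $\mathcal D_i$: Scaling ($\|x_{ij}\|\le1$) and Well-Spread with a constant $c$, both recalled in Section 2. In this normalization, least squares on $m$ known unit-variance sources has error of order $d/\sqrt{mt}$. Define
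$$K_j=4\theta^{j-1},\qquad a_j=\Big(\frac mn\Big)^{1/(K_j-1)},\qquad \tau=\sum_{j=1}^t a_j .$$

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $1\le m\le n$, $d,t\ge1$ and $\theta\in\{2,3\}$, and let the $\mathcal D_i$ satisfy Scaling. For every estimator there is an instance with $\|\beta\|\le1$ on which, with probability at least $1/4$,*
$$\|\hat\beta-\beta\|\ge\frac1{16}\min\Big\{1,\ C^{-t}\frac d{\sqrt{ma_t}}\Big\}.$$
*For $\theta=3$ it is a dropout instance.*

**Theorem 1.2.** *Assume Scaling and Well-Spread, and let $\|\beta\|\le B$ with $B\ge1$. Let $L\ge1$, and suppose that $m\ge48d$ and $m\tau\ge C_c\,d^2(L+\log\log_2(2B))$, where $C_c$ depends only on $c$. Given $m,B,c,\theta$, Algorithm 1 returns, with probability at least $1-6e^{-L}$, an estimate with*
$$\|\hat\beta-\beta\|\le C_c\,d\sqrt{\frac L{m\tau}} .$$
*It uses $O_c(ntd^2\log(2Bnt))$ arithmetic operations and root extractions.*

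Since $a_t\le\tau\le ta_t$, the two bounds match for every fixed $t$.

**Corollary 1.3.** *Fix $t,c$ and $B\ge1$, assume Scaling and Well-Spread, and write $K=K_t$. The smallest error that can be guaranteed with probability $4/5$ over $\|\beta\|\le B$ is*
$$\Theta\Big(\frac d{\sqrt m}\Big(\frac nm\Big)^{1/(2K-2)}\Big)$$
*whenever this expression is below a sufficiently small constant. The error tends to zero if and only if $m\gg d^2(n/d^2)^{1/K}$.*

For fixed $d$ the thresholds are as follows.

| | $t=1$ | $t=2$ | $t=3$ | any fixed $t$ |
|---|---|---|---|---|
| Dropout, or fading | $n^{1/4}$ | $n^{1/12}$ | $n^{1/36}$ | $n^{1/(4\cdot3^{t-1})}$ |
| Volatile | $n^{1/4}$ | $n^{1/8}$ | $n^{1/16}$ | $n^{1/2^{t+1}}$ |

The theorems also locate the number of rounds needed to catch up with known identities. Let $n/m\to\infty$, put $t_*=\log_\theta\log(n/m)$, and fix $\gamma\in(0,1)$. We have $a_j\ge1/e$ for $j\ge t_*$. So if $t\ge(1+\gamma)t_*$, then $\tau=\Omega_\gamma(t)$, and under its hypotheses Theorem 1.2 gives the rate $d/\sqrt{mt}$. If $t\le(1-\gamma)t_*$, the factor $C^{-t}a_t^{-1/2}$ in Theorem 1.1 is $\exp(\Omega(\log^\gamma(n/m)))$.

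To see where $1/12$ comes from, take $d=1$, $x_{ij}=1$ and $t=2$. Let there be about $n$ sources of noise level $n^{1/2}$, and $n^{1/2}$ sources of noise level $n^{1/6}$. After reporting $y$, each returns with probability $e^{-|y|}$. The first group locates $\beta$ only to constant accuracy, and it masks the first reports of the second group. Only $n^{1/3}$ members of the second group return, which again gives constant accuracy. About $n^{1/6}$ of them make two reports of size $O(1)$. This count fluctuates by $n^{1/12}$, enough to hide that many reliable sources.

The same instances limit what screening can do when nobody leaves. Call an estimator *$W$-screening* if it reads a source's next observation only when the previous one was read and satisfied $|y_{ij}-\langle x_{ij},b\rangle|\le W$. Here the pilot $b$ may depend on all data read so far, subject to $\|b\|\le W$. This idealizes the two-step design of Chaudhary and Bhaskara, whose window is $6\log n$.

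**Corollary 1.4.** *In the model of Chaudhary and Bhaskara, with fixed $d,t,c$ and $\|\beta\|\le1$, a $W$-screening estimator with $W=\mathrm{polylog}(n)$ needs $m\ge n^{1/(4\cdot3^{t-1})}/\mathrm{polylog}(n)$ for sub-constant error. With $W=6\log n$, the condition $m\gg n^{1/(4\cdot 3^{t-1})}$ suffices.*

### 1.2 RELATED WORK

Heteroskedastic mean estimation was studied by Chierichetti et al. [2014], Pensia et al. [2019] and Liang and Yuan [2020]. The last of these proved the $n^{1/4}$ lower bound by hiding reliable sources in a random mixture of variances. Our instances nest that construction across rounds. Compton and Valiant [2024] matched it up to logarithms. They observed that either the reliable sources form a visible bump or the other sources are themselves informative, and our upper bound repeats this dichotomy in every round.

The closest work on regression is by Compton and Schramm [2026]. For $t=1$ and i.i.d. sub-Gaussian covariates with well-conditioned second moments, they obtain the near-optimal error $\tilde O((nd^3/m^4)^{1/6})$ in polynomial time once $m\gg d^{3/4}n^{1/4}$. After rescaling, this is our rate for $t=1$ up to logarithms. Their method is also a descent on residual statistics that starts from a bound $B$. It covers a wider range of $m$ in high dimension, allows symmetric unimodal noise, and does not need to know $m$. Our contribution is the case $t\ge2$.

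Estimating variances from replicates is classical [Fuller and Rao, 1978], as are dropout that depends on observed values [Rubin, 1976] and variances that depend on the past [Engle, 1982]. We know of no earlier subset-of-signals rates under either kind of dependence.

Theorem 1.1 does need this dependence. With $d=1$, $x_{ij}=1$, $t=2$, fixed variances and no dropout, each source is a spherical Gaussian in the plane. Theorem 1.3 of Compton and Valiant [2024] then shows that polylogarithmic $m$ suffices. Allowing the *unreliable* sources to leave thus raises the threshold from polylogarithmic to $n^{1/12}$.

Our proofs also borrow the least-Fisher-information viewpoint of Huber [1964], the supermartingale of Pinelis [1994], and a power-series embedding in the style of Shalev-Shwartz et al. [2011].

## 2 PRELIMINARIES AND ASSUMPTIONS

**Notation.** We write $\{r\}=\sqrt{1+r^2}$ for a real number $r$, and $\Sigma_i=\mathbb E_{x\sim\mathcal D_i}xx^\top$. The standard normal density is $\varphi$. The letter $C$ denotes absolute constants that may change from line to line.

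**Problem Setup and Assumptions.** Observations are generated round by round, and within a round in the order of $i$. Let $\mathcal F_{ij}$ contain everything before observation $(i,j)$, including any private coin flips. The level $\sigma_{ij}$ is $\mathcal F_{ij}$-measurable. The variables $x_{ij}$ and $g_{ij}$ are independent of each other and of $\mathcal F_{ij}$. The design assumptions are:

1. (Scaling) Every $\mathcal D_i$ is supported in the unit ball.
2. (Well-Spread) Independent draws from any $2d$ distinct sources form a matrix whose $d$th singular value is at least $c\in(0,1]$, with probability at least $0.9$.

We use the second assumption only through the following fact.

**Lemma 2.1.** *For each unit vector $v$, fewer than $2d$ sources have $v^\top\Sigma_iv<0.45c^2/d$.*

*Proof.* For any $2d$ sources, Well-Spread gives $\sum_i v^\top\Sigma_iv=\mathbb E\sum_i\langle x_i,v\rangle^2\ge0.9c^2$. ∎

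## 3 THE LOWER BOUND

### 3.1 THE HARD INSTANCES

Fix $W\ge0$. After reporting $y$, an unreliable source stays for another round with probability
$$\chi(y)=\min\{1,e^{W-|y|}\},\qquad\text{and we put } Z=\int\chi=2W+2 .$$
Theorem 1.1 is the case $W=0$ of the next statement.

**Proposition 3.1.** *Theorem 1.1 holds for instances with this departure rule, with $C^{-t}$ replaced by $C^{-t}(1+W)^{-(t-1)/2}$.*

Put $\iota=ma_t/n=a_t^{K_t}$ and $s_j=a_t^{-2\theta^{t-j}}$. Then
$$s_j=s_{j+1}^{\theta},\qquad s_1^2=1/\iota,\qquad s_t=a_t^{-2}\ge1 .$$
If $m>n/100$, give every source noise level 1 and let nobody leave. Otherwise each source independently draws a type, with probability proportional to the following weights.

- The reliable type has noise level 1, never leaves, and has weight $\alpha_0=100tm/n$.
- For $\theta=3$ there are $t$ unreliable types. Type $j$ has the fixed noise level $s_j$ and weight $\alpha_j=\iota s_j^{j+1}$. Here $\alpha_1=1$, and $\alpha_j\le1$ because $j+1\le2\cdot3^{j-1}$.
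- For $\theta=2$ there is one unreliable type, of weight 1. Its noise level in round $j$ is $s_j$.

The total weight lies in $[1,2t]$, so the expected number of reliable sources is at least $50m$. By Chebyshev's inequality, there are fewer than $m$ of them with probability below $1/12$.

We reveal all covariates to the estimator, including those after a departure. A source's *record* is the list $(y_1,\dots,y_l)$ of its reports, where $1\le l\le t$. Averaged over the type, the record has a density $p_\mu$ that depends on the covariates and on $\beta$ only through $\mu=(\langle x_{ij},\beta\rangle)_{j\le t}$.

**Lemma 3.2.** *For all $\mu\in[-1,1]^t$,*
$$\int\frac{\|\nabla_\mu p_\mu\|^2}{p_\mu}\le\mathcal I:=C^tZ^{t-1}\iota ,$$
*where the integral runs over records of all lengths.*

The proof is in Appendix A.

### 3.2 FROM INFORMATION TO ERROR

*Proof of Proposition 3.1.* We use the method of Assouad [1983]. Draw $\beta$ uniformly from the vectors with entries $\pm h$, where
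$$h=\min\Big(d^{-1/2},\ \tfrac15\sqrt{d/(nt\mathcal I)}\Big).$$
Then $\|\beta\|\le1$ and $\mu\in[-1,1]^t$. Integrating Lemma 3.2 along a segment gives
$$\int(\sqrt{p_\mu}-\sqrt{p_{\mu'}})^2\le\tfrac14\mathcal I\|\mu-\mu'\|^2 .$$
This squared Hellinger distance is subadditive over independent sources. So flipping coordinate $q$ of $\beta$ changes the law of the data by a total variation distance of at most $H_q$, where $H_q^2=\mathcal Ih^2t\sum_i(\Sigma_i)_{qq}$. Scaling gives $\sum_qH_q^2\le\mathcal Ih^2nt$, so the average of the $H_q$ is at most $1/5$.

Any estimator therefore gets an expected fraction at least $2/5$ of the signs of $\beta$ wrong. With probability at least $1/3$ this fraction is at least $1/10$, and then
$$\|\hat\beta-\beta\|\ge h\sqrt{d/10}\ge\tfrac1{16}\min\big(1,\ d/\sqrt{nt\mathcal I}\big).$$
Excluding the draws with fewer than $m$ reliable sources leaves probability at least $1/4$. Hence some fixed $\beta$ and some fixed valid assignment of types have the same property. Finally, $nt\mathcal I\le C^tZ^{t-1}ma_t$. ∎

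Departures can be replaced by very noisy reports. A report with noise level $V$ is within total variation distance $1/V$ of $\mathcal N(0,V^2)$, which the estimator could generate itself. Taking $V$ large shows that Theorem 1.1 holds, with probability $1/5$, for fading or volatile sources that all deliver $t$ observations.

### 3.3 THE LIMIT OF SCREENING

*Proof of Corollary 1.4.* A $W$-screening estimator follows a source only while its reports satisfy $|y|\le2W$. Use the instances of Proposition 3.1 with $\theta=3$ and window $2W$. No source leaves after such a report. The estimator therefore behaves identically whether or not the departures take place. Without departures, these instances have fixed variances and independent errors. So the lower bound holds in the model of Chaudhary and Bhaskara, at the cost of a factor $(1+2W)^{(t-1)/2}$.

Conversely, screen against $b=0$ with $W=6\log n$, and run Algorithm 1 with the rejected sources treated as departed. A reliable source is rejected with probability at most $2nt\,e^{-(W-1)^2/2}=o(1)$. Outside this event the input agrees with a dropout instance in which only unreliable sources leave, and Theorem 1.2 applies. ∎

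## 4 DESCENT WITH FORWARD WEIGHTS

### 4.1 THE ALGORITHM

A source's future behavior may depend on the sign of its present error. Weighting an observation by later ones could therefore create bias, so our weights only move forward in time. Put $\nu=\theta-2$. For $r\in\mathbb R$ and $w\in(0,1]$, define
$$D(r,w)=\frac{w^2}{\{\nu wr\}},\qquad A(r,w)=\frac{D(r,w)}w+D(r,w^{1/\theta})+\frac{\sqrt w}{\{r\}},\qquad k(r,w)=\frac{A(r,w)}{\{r\}} .$$
Let $\delta\in(0,1/4]$ be the absolute constant fixed in Appendix D. Given a radius $R\ge1$ and a candidate $b$, set
$$r_{ij}=\frac{\delta\,(y_{ij}-\langle x_{ij},b\rangle)}{2R},\qquad w_{i1}=\sqrt{\frac{ma_t}n},\qquad w_{i,j+1}=\frac{w_{ij}^{1/\theta}}{1+r_{ij}^2},$$
$$\Psi_R(b)=\sum_{i,j}r_{ij}\,k(r_{ij},w_{ij})\,x_{ij}.$$
Here and below, sums over $(i,j)$ run over the observed pairs.

A source starts with little weight. It gains a $\theta$th root of that weight after each small residual. The function $D$ measures the variance an observation contributes beyond its own signal. The middle term of $A$ collects enough signal to pay for the next round's $D$. The last term collects the signal of the reliable sources.

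> **Algorithm 1: Descent with Forward Weights**
>
> **Input:** the observations, and $m,B,c,\theta$.
>
> 1. Set $b\leftarrow0$ and $\zeta\leftarrow c/(40\sqrt d)$.
> 2. For $s=0,1,\dots,\lceil\log_2(B\sqrt{nt})\rceil$, put $R_s=2^{-s}B$ and repeat the following $\lceil16/\zeta^2\rceil$ times: compute $v=\Psi_{\max(R_s,1)}(b)$, and if $v\ne0$, set $b\leftarrow b+\frac{\zeta R_s}4\cdot\frac v{\|v\|}$.
>
> **Output:** $\hat\beta=b$.

The analysis rests on the fact that $\Psi_R$ points toward $\beta$ at all relevant candidates at once. In the rest of this section we assume Scaling, Well-Spread and $m\ge48d$.

**Lemma 4.1.** *There is $C_1\ge1$, depending only on $c$, such that the following holds. Fix $R\ge1$ and $1\le L\le m\tau/48^2$. With probability at least $1-3e^{-L}$, every $b$ with $C_1Rd\sqrt{L/(m\tau)}\le\|b-\beta\|\le R$ satisfies*
$$\langle\beta-b,\Psi_R(b)\rangle\ge\zeta\,\|\beta-b\|\,\|\Psi_R(b)\|>0 .$$

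*Proof of Theorem 1.2.* Apply Lemma 4.1 with $R=1$. Apply it also to each of the at most $\log_2(2B)$ radii $R_s>1$, with $L'=L+\log\log_2(2B)$ in place of $L$. The total failure probability is at most $6e^{-L}$. For large enough $C_c$ these applications are valid, and $C_1d\sqrt{L'/(m\tau)}\le1/4$.

Put $\varepsilon=C_1d\sqrt{L/(m\tau)}$ and $\varepsilon_s=\max(R_s/4,\varepsilon)$. In stage $s$, the lemma covers all distances from $\beta$ between $\varepsilon_s$ and $\max(R_s,1)$. We show by induction that stage $s$ starts at distance at most $\max(R_s,2\varepsilon)$. This holds for $s=0$.

Let $\gamma=\zeta R_s/4$ be the step length. From a covered distance $\Delta\ge\varepsilon_s$, one step leads to squared distance at most
$$\Delta^2-2\gamma\zeta\Delta+\gamma^2\le\Delta^2-\gamma^2 .$$
From a distance below $\varepsilon_s$, one step leads to distance at most $2\varepsilon_s$. So the distance never exceeds $\max(R_s,2\varepsilon)\le\max(R_s,1)$. It reaches $2\varepsilon_s$ or less within $R_s^2/\gamma^2=16/\zeta^2$ steps and then stays there. Since $2\varepsilon_s=\max(R_{s+1},2\varepsilon)$, the induction is complete.

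The last radius is at most $(nt)^{-1/2}\le\varepsilon$, so the final error is at most $2\varepsilon$. Each evaluation of $\Psi$ costs $O(ntd)$ operations, which gives the running time. ∎

### 4.2 SIGNAL AND FLUCTUATION

We now prove Lemma 4.1. We first record three properties of the score, proved in Appendix B.

**Lemma 4.2.** *Let $\varsigma\ge0$, $w\in(0,1]$ and $g\sim\mathcal N(0,1)$.*

*(a) We have $k\le A\le3\sqrt w$. If $\varsigma\le1$, then $k(\varsigma,w)\ge\sqrt w/2$.*

*(b) We have $\mathbb E\,A(\varsigma g,w)^2\le18\,(D(\varsigma,w)+k(\varsigma,w))$.*

*(c) If $|\mu|\le1/8$, $w'\in(0,1]$ and $|\log(w'/w)|\le1/4$, then $\mathbb E[(\varsigma g+\mu)\,k(\varsigma g+\mu,w')]=\ell\mu$ for some $\ell$ between $k(\varsigma,w)/8$ and $4k(\varsigma,w)$.*

Fix $R\ge1$. Write $u=(\beta-b)/(2R)$, $\varsigma_{ij}=\delta\sigma_{ij}/(2R)$ and $z_{ij}=\varsigma_{ij}g_{ij}$, so that
$$r_{ij}=z_{ij}+\delta\langle x_{ij},u\rangle .$$
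Let $w^*_{ij}$ be the weights at $u=0$, and define
$$h_{ij}=k(\varsigma_{ij},w^*_{ij}),\qquad S=\sum_{i,j}h_{ij},\qquad H_0=\sum_{i,j}h_{ij}\Sigma_i .$$
The next lemma says that the signal $S$ is large and pays for all the excess variance. It is proved in Appendix C.

**Lemma 4.3.** *If $1\le L\le m\tau$, then with probability at least $1-2e^{-L}$,*
$$S\ge\frac{m\tau}4,\qquad \frac{c^2S}{5d}I\preceq H_0\preceq SI,\qquad\sum_{i,j}D(\varsigma_{ij},w^*_{ij})\le12S .$$

Let $\xi_{ij}(u)$ be the $(i,j)$ term of $\Psi_R$, and put $M(u)=\sum_{i,j}\big(\xi_{ij}(u)-\mathbb E[\xi_{ij}(u)\mid\mathcal F_{ij}]\big)$. Appendix D bounds this fluctuation uniformly in $u$.

**Lemma 4.4.** *Let $1\le L\le m\tau/48^2$. Outside an event of probability $e^{-L}$, the conclusions of Lemma 4.3 imply*
$$\sup_{\|u\|\le1/2}\|M(u)\|\le CS\sqrt{L/(m\tau)} .$$

*Proof of Lemma 4.1.* Let $\|u\|\le1/2$. Each residual differs from $z_{ij}$ by at most $1/8$. The function $\log(1+r^2)$ is 1-Lipschitz and $\sum_{l\ge0}\theta^{-l}\le2$, so $|\log(w_{ij}/w^*_{ij})|\le1/4$. Also $w_{ij}$ is $\mathcal F_{ij}$-measurable. Applying Lemma 4.2(c) conditionally on $\mathcal F_{ij}$ and $x_{ij}$, we obtain
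$$\Psi_R(b)=\delta Hu+M(u)$$
for a symmetric matrix $H=H(u)$ with $H_0/8\preceq H\preceq4H_0$.

Work on the events of Lemmas 4.3 and 4.4, and put $Q=u^\top Hu$. Then $Q\ge c^2S\|u\|^2/(40d)$ and $\|Hu\|\le2\sqrt{SQ}$. If $C_1$ is large enough, the assumed lower bound on $\|b-\beta\|$ gives
$$\|M(u)\|\le\frac{\delta Q}{2\|u\|}\le\frac{\delta\|Hu\|}2 .$$
Hence $\langle u,\Psi_R(b)\rangle\ge\delta Q/2>0$ and $\|\Psi_R(b)\|\le3\delta\sqrt{SQ}$. Their ratio is at least $\frac16\sqrt{Q/S}\ge\zeta\|u\|$. ∎

## 5 CONCLUSION AND OPEN PROBLEMS

For bounded parameters and well-spread measurements, each additional observation per source divides the threshold exponent by three when sources can drop out, and by two when they can change their variance freely. Several questions remain. Our bounds differ by a factor exponential in $t$, and we expect the upper bound to be the right one. We have not determined the error below the threshold, where it is at least a constant. Our algorithm also needs to know $m$ and $B$. Finally, it would be interesting to find the exponent when a noise level may fall, but only by a prescribed factor per round.

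## References

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

S. Chaudhary and A. Bhaskara. Linear regression with heteroskedastic errors, 2026.

F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi. Learning entangled single-sample Gaussians. In *SODA*, 2014.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*, 2024. Theorem numbering follows arXiv:2312.02417.

R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50, 1982.

W. A. Fuller and J. N. K. Rao. Estimation for a linear regression model with unknown diagonal covariance matrix. *Ann. Statist.*, 6, 1978.

P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 1964.

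Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. In *COLT*, 2020.

A. Pensia, V. Jog, and P.-L. Loh. Estimating location parameters in entangled single-sample distributions. arXiv:1907.03087, 2019.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

D. B. Rubin. Inference and missing data. *Biometrika*, 63, 1976.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 40, 2011.

# Appendix

## A PROOF OF LEMMA 3.2

If $m>n/100$, the information is $t$, while $\iota\ge(m/n)^2>10^{-4}$. So assume $m\le n/100$.

Put $\chi_l(y)=(1-\chi(y_l))\prod_{r<l}\chi(y_r)$ for $l<t$, and $\chi_t(y)=\prod_{r<t}\chi(y_r)$. Consider an unreliable type with weight $\alpha$ and noise levels $v_1,\dots,v_t$. On records of length $l$, its weighted density is
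$$f=\alpha\,\chi_l(y)\,(2\pi)^{-l/2}\,\frac{e^{-X/2}}{v_1\cdots v_l},\qquad X=\sum_{r\le l}\frac{(y_r-\mu_r)^2}{v_r^2}.$$
The factor $\chi_l$ does not depend on $\mu$, and we ignore the set where it vanishes. The density $p_\mu$ is the sum of at most $t+1$ weighted densities, divided by a total weight of at least 1. By Cauchy–Schwarz, it suffices to show for each type and each length that
$$\int\frac{\|\nabla f\|^2}{f^\circ}\le C^tZ^{t-1}\iota ,$$
where $f^\circ$ is the weighted density of any type we choose.

Since $Xe^{-X/2}\le2e^{-X/4}\le2e^{-(y_l-\mu_l)^2/(4v_l^2)}$, we have
$$\int\chi_l(y)\,(2\pi)^{-l/2}Xe^{-X/2}\,dy\le3Z^{l-1}v_l.\tag{1}$$

**Unreliable types, $\theta=3$.** For type $j$ and length $l$, take $f^\circ$ from type $q=\min(j,l)$. We have $\|\nabla f\|^2=f^2X/s_j^2$. As $s_q\ge s_j$, the exponential factor of $f^\circ$ is at least $e^{-X/2}$. So (1) gives
$$\int\frac{\|\nabla f\|^2}{f^\circ}\le3Z^{l-1}\,\frac{\alpha_j^2s_j^{-2l-1}}{\alpha_qs_q^{-l}} .$$
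For $j\le l$, the last fraction equals $\iota s_j^{j-l}\le\iota$. For $j>l$, it equals
$$\iota\,\frac{s_j^{2(j-l)+1}}{s_l}=\iota\,s_j^{2(j-l)+1-3^{j-l}}\le\iota .$$

**The unreliable type, $\theta=2$.** Take $f^\circ=f$. We have $\|\nabla f\|^2\le f^2X/s_l^2$. The identity $s_r=s_r^2/s_{r+1}^2$ telescopes to $(s_1\cdots s_l)^{-1}=\iota s_l$. By (1), the integral is at most $3Z^{l-1}\iota$.

**The reliable type.** Only length $t$ occurs, and $f=\alpha_0\prod_r\varphi(y_r-\mu_r)$. Take $f^\circ$ from type $t$ if $\theta=3$, and from the unreliable type if $\theta=2$. All the $s_j$ are at least 1, so in both cases
$$f^\circ\ge\iota s_t\,\chi_t(y)\prod_r\varphi(y_r-\mu_r).$$
Also $1/\chi(y_r)\le e^{1+|y_r-\mu_r|}$. With $g\sim\mathcal N(0,I_t)$, we get
$$\int\frac{\|\nabla f\|^2}{f^\circ}\le\frac{\alpha_0^2}{\iota s_t}\,\mathbb E\Big[\|g\|^2\prod_re^{1+|g_r|}\Big]\le C^t\,\frac{(m/n)^2a_t^2}{\iota}=C^t\iota .\qquad∎$$

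## B PROOF OF LEMMA 4.2

Part (a) follows from $w\le w^{2/\theta}\le\sqrt w$ and $k(\varsigma,w)\ge\sqrt w/\{\varsigma\}^2$.

For (b), we use two elementary bounds, valid for $s\ge0$ and $0\le\gamma\le1$:
$$\mathbb E\{sg\}^{-2}\le\min\big(1,\sqrt{\pi/2}/s\big)\le2/\{s\},\qquad\{\gamma s\}\ge\gamma\{s\}.\tag{2}$$
The first gives
$$\mathbb E\,A(\varsigma g,w)^2\le6\Big(D(\varsigma,w)+\frac{w^{4/\theta}}{\{\nu w^{1/\theta}\varsigma\}}+\frac w{\{\varsigma\}}\Big).$$
If $\theta=2$, the middle term equals $D(\varsigma,w)$ and the last is at most $k(\varsigma,w)$. If $\theta=3$, the middle term is at most the last by (2). Since $\{w\varsigma\}\le1+w\{\varsigma\}$, the last satisfies
$$\frac w{\{\varsigma\}}\le\frac{w^2}{\{w\varsigma\}}+\frac w{\{\varsigma\}\{w\varsigma\}}\le D(\varsigma,w)+k(\varsigma,w).$$

For (c), each of the three summands of $k$ is a power of $w$ divided by $\{r\}\{\gamma r\}$, for some $\gamma=\gamma(w)\in[0,1]$. Differentiating each summand shows that $\log k$ is 1-Lipschitz in $r$ and in $\log w$.

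Write $g=TU$, where $T$ is the norm of a standard Gaussian in $\mathbb R^3$ and $U$ is independent and uniform on $[-1,1]$. By symmetry we may assume $\mu>0$. Condition on $v=\varsigma T>0$. Since $rk(r,w')$ is odd, the expectation is
$$\frac1{2v}\int_{|v-\mu|}^{v+\mu}r\,k(r,w')\,dr .$$
On this interval $|r-v|\le\mu$, and the same integral without $k$ equals $\mu$. So the expectation is $\mu\,k(v,w)$ up to a factor of at most $e^{3/8}<2$. The same conclusion is immediate when $v=0$.

Finally, the form of the summands gives
$$\frac1{1+T^2}\le\frac{k(\varsigma T,w)}{k(\varsigma,w)}\le1+T^{-2}.$$
As $\mathbb ET^2=3$ and $\mathbb ET^{-2}=1$, this ratio has expectation in $[1/4,2]$. ∎

## C PROOF OF LEMMA 4.3

**The signal.** Put $\bar a_j=(ma_t/n)^{1/K_j}$ and $\bar\tau=\sum_j\bar a_j$. Since $a_t\ge a_j$ and $ma_j/n=a_j^{K_j}$, we have $a_j\le\bar a_j\le1$. Unrolling the weight recursion gives
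$$\sqrt{w^*_{ij}}=\bar a_j\prod_{l<j}\{z_{il}\}^{-\theta^{l+1-j}}\le\bar a_j .\tag{3}$$
For $i\in G$ we have $\varsigma_{il}\le1/8$, so $\log\{z_{il}\}\le g_{il}^2/128$. Using $e^{-x}\ge1-x$, we obtain
$$\sum_{i\in G}\sum_j\sqrt{w^*_{ij}}\ge m\bar\tau-\frac Y{64},\qquad Y=\sum_{i\in G}\sum_lc_l\,g_{il}^2,\qquad c_l=\frac12\sum_{j>l}\bar a_j\theta^{l+1-j}.$$
Here $c_l\le1$ and $\sum_lc_l\le\bar\tau$. The $g_{il}$ are independent, so
$$\mathbb Ee^{Y/4}=\prod_l(1-c_l/2)^{-m/2}\le e^{m\bar\tau/2}.$$
Thus $Y\le6m\bar\tau$ except with probability $e^{-m\bar\tau}\le e^{-L}$. On this event, Lemma 4.2(a) gives $S\ge m\bar\tau/4\ge m\tau/4$.

**The matrix.** Scaling gives $H_0\preceq SI$. By (3) and Lemma 4.2(a), each source contributes at most $3\bar\tau$ to $S$. For any unit vector $v$, the exceptional sources of Lemma 2.1 therefore contribute at most $6d\bar\tau\le m\bar\tau/8\le S/2$. Hence $v^\top H_0v\ge0.225c^2S/d$.

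**The excess variance.** The first round contributes at most $nw_{11}^2=ma_t\le4S$. For the later rounds, put
$$U_{ij}=\{z_{ij}\}^{-2}\,D\big(\varsigma_{ij},(w^*_{ij})^{1/\theta}\big)\in[0,1].$$
If $\theta=2$, then $D$ does not depend on its first argument. If $\theta=3$, it is nonincreasing in that argument on $[0,\infty)$, and $\varsigma_{i,j+1}\ge\varsigma_{ij}$. This is the only place where fading is used. By (2), we also have $D(r,\gamma w)\le\gamma D(r,w)$ for $\gamma\le1$. So whenever $(i,j+1)$ is observed,
$$D(\varsigma_{i,j+1},w^*_{i,j+1})\le U_{ij}.$$
By (2) and the middle term of $A$, we have $\mathbb E[U_{ij}\mid\mathcal F_{ij}]\le2h_{ij}$. Since $e^U\le1+2U$ on $[0,1]$, the variable $\exp\sum_{i,j}(U_{ij}-4h_{ij})$ has mean at most 1. Except with probability $e^{-L}$, it follows that $\sum U_{ij}\le4S+L\le8S$. ∎

## D PROOF OF LEMMA 4.4

We regard each $\xi_{ij}(\cdot)$ as one vector in a Hilbert space, so that a single martingale inequality controls all $u$.

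**Power series.** Consider series $F(u)=\sum_{q\ge0}\langle F_q,u^{\otimes q}\rangle$ with symmetric tensors $F_q$. Put $\|F\|_1=\sum_q\|F_q\|$, using Euclidean norms of tensors. Symmetrization is an orthogonal projection, so $\|FF'\|_1\le\|F\|_1\|F'\|_1$. Call $F$ *$\gamma$-flat* if $F(0)>0$ and $\|F/F(0)-1\|_1\le\gamma$. We need three closure properties.

1. Positive linear combinations of $\gamma$-flat series are $\gamma$-flat.
2. Suppose that the $F^{(l)}$ are $\gamma$-flat with $\gamma\le1/2$, that $\sum_l|p_l|\le P$, and that $2P\gamma\le1$. Then $\prod_l(F^{(l)})^{p_l}$ is $4P\gamma$-flat. Indeed, the logarithmic series gives $\|\log(F^{(l)}/F^{(l)}(0))\|_1\le2\gamma$, and the exponential series gives the bound $e^{2P\gamma}-1\le4P\gamma$.
3. Let $r=z+\delta\langle x,u\rangle$ with $\|x\|\le1$, and let $v$ be $\gamma$-flat with $v(0)\le1$. Then $1+vr^2$ is $2(\gamma+\delta)$-flat. Indeed, $\|r^2-z^2\|_1\le2\delta(1+z^2)$ and $\|r^2\|_1\le2(1+z^2)$. Therefore
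$$\|vr^2-v(0)z^2\|_1\le2(\gamma+\delta)\,v(0)(1+z^2)\le2(\gamma+\delta)(1+v(0)z^2).$$

By property 3 with $v=1$, each $1+r_{ij}^2$ is $2\delta$-flat. The weight $w_{ij}$ is a constant times a product of powers of these, with absolute exponents summing to at most 2. For small $\delta$ it is therefore $16\delta$-flat, whatever the value of $j$. A bounded number of further applications shows that $k(r_{ij},w_{ij})$ is $C\delta$-flat. We fix an absolute $\delta\le1/4$ small enough for these applications to be valid and for $C\delta\le1$. Then
$$\|r_{ij}\,k(r_{ij},w_{ij})\|_1\le2(|z_{ij}|+\delta)\,k(z_{ij},w^*_{ij})\le4A(z_{ij},w^*_{ij}).$$

Let $\mathcal H$ be the Hilbert space of $\mathbb R^d$-valued series with $\|F\|_{\mathcal H}^2=\sum_q\|F_q\|^2$. We have shown that
$$\|\xi_{ij}\|_{\mathcal H}\le4A(z_{ij},w^*_{ij})\le12 .$$
For $\|u\|\le1/2$, evaluation at $u$ is a linear map from $\mathcal H$ to $\mathbb R^d$ of norm at most 2. It therefore suffices to bound $\|M\|_{\mathcal H}$.

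**The martingale.** The sum $M$ is the final value of an $\mathcal H$-valued martingale whose increments have norm at most 24. Let $V$ be the sum of their conditional second moments. By Lemma 4.2(b), the conclusions of Lemma 4.3 imply
$$V\le288\sum_{i,j}\big(D(\varsigma_{ij},w^*_{ij})+h_{ij}\big)\le CS .$$

The Hessian of $F\mapsto\cosh\|F\|_{\mathcal H}$ has norm at most $\cosh\|F\|_{\mathcal H}$. For $\|F'\|_{\mathcal H}\le1/2$, Taylor's theorem gives
$$\cosh\|F+F'\|_{\mathcal H}\le(1+\|F'\|_{\mathcal H}^2)\cosh\|F\|_{\mathcal H}+(\text{a term linear in }F').$$
Take $\lambda=\sqrt{L/(m\tau)}\le1/48$. Applying this inequality one increment at a time, as in Pinelis [1994], yields
$$\mathbb E\big[\cosh(\lambda\|M\|_{\mathcal H})\,e^{-\lambda^2V}\big]\le1 .$$
By Markov's inequality, except with probability $e^{-L}$,
$$\|M\|_{\mathcal H}\le\lambda V+\frac{L+\log2}\lambda\le\lambda V+2\lambda m\tau .$$
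When the conclusions of Lemma 4.3 hold, the right side is at most $C\lambda S$. ∎
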